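# A STARS-AND-BARS PROOF OF THE BAYESIAN STOPPING THEOREMS FOR MULTISTART UNDER THE UNIFORM PRIOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multistart stopping rules of Boender and Rinnooy Kan use a flat prior for the number of local minima and a uniform prior for the volumes of their regions of attraction. They rest on two theorems, valid once the number of searches exceeds the number of distinct minima found by at least two. The first gives the posterior density. The second describes the effect of one more search on four posterior losses. We prove both in full. In the first proof, the sum over all possible numbers of minima becomes the probability of a single event, which is read off by symmetry. No Dirichlet integral or summation formula is used. In the second, all four cases follow from one expression for the value of a new minimum, and two of the original sample size bounds are improved.

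## 1. Introduction.

The Multistart method looks for the global minimum of a function by running local searches from independent random starting points. The number of local minima is unknown, so the user must decide from the results when to stop. Building on [Zielinski 1981], a Bayesian solution was given in [Boender & Rinnooy Kan 1985], which we call *the report*. It assumes the uniform prior recalled in Section 2, and applies when $n$ searches have produced $w\le n-2$ distinct minima. Its Theorem 1, taken from [Boender & Rinnooy Kan 1983], is the posterior density. Its Theorem 2 reduces three optimal stopping problems to a finite horizon and gives a one-step identity for a fourth.

The report obtains Theorem 1 from the generalized multinomial distribution, a Dirichlet integral, and a series identity which it states without proof. That identity is Gauss's evaluation of ${}_2F_1(w,w+1;n+w;1)$. It can be proved by combining a beta integral with the binomial series, as the report does for a companion sum, or by a recurrence and a passage to the limit [Koornwinder 1998]. For Theorem 2, the report computes each posterior loss in closed form and substitutes it in a two-term recurrence. For the first loss it refers to [Boender & Zielinski 1982; Boender & Rinnooy Kan 1983]. (Our account of these earlier papers relies on the report.)

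The closest later work is the species sampling model of [Gnedin 2010]; see also [Cerquetti 2010]. Its prediction rule for $\gamma=-1$, $\zeta=0$ is our Corollary 1.2. Gnedin starts from such a rule and recovers the law of the number of species, using gamma function asymptotics and the classification of Gibbs partitions.

Our argument uses the classical representation of a uniform probability vector by random cuts of an interval. The same picture, with the cuts added one at a time, is a known construction of Kingman's coalescent [Kingman 1982; Aldous 1999]; related calculations appear in [Saunders et al. 1984] and [Berestycki & Pitman 2007, Example 3]. The step we add is to *replace one sample point by the next cut*. This turns the terms of the normalizing series into probabilities of disjoint events.

Section 2 proves Theorem 1 in this way. Section 3 states Theorem 2 with its sharper constants, and Section 4 compares the proofs. The short remaining verifications are in Appendices A and B. No result from the papers cited is assumed.

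## 2. Statistical analysis of Multistart.

Let $K$ be the number of local minima, and let $\Theta=(\Theta_1,\dots,\Theta_K)$ be the relative volumes of their regions of attraction. Given $(K,\Theta)$, the searches are independent, and each finds minimum $i$ with probability $\Theta_i$.

The *uniform prior* gives weight 1 to each integer $k\ge1$. Given $K=k$, it makes $\Theta$ uniform on the unit simplex, so its density with respect to $d\theta_1\cdots d\theta_{k-1}$ is $(k-1)!$. Prior and sampling together define a measure of infinite total mass. Conditioning it on an event of finite positive mass gives an ordinary probability measure.

The *record* of $n$ searches is the partition $\pi$ of $\{1,\dots,n\}$ which groups together the searches that found the same minimum. If its blocks have sizes $n_1,\dots,n_w$, then

$$
P(\pi\mid k,\theta)=\sum_{(g_1,\dots,g_w)\in S_k[w]}\ \prod_{i=1}^w\theta_{g_i}^{n_i}, \tag{1}
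$$

where $S_k[w]$ is the set of sequences of $w$ distinct elements of $\{1,\dots,k\}$. All records with the same multiset $\{n_1,\dots,n_w\}$ have the same likelihood. Hence the record and the multiset give the same posterior for $(K,\Theta)$.

**Theorem 1** [Boender & Rinnooy Kan 1983, 1985].

*Under the uniform prior, for $w\ge1$ and $n\ge w+2$, the posterior is proper and has density*

$$
p(k,\theta\mid\{n_1,\dots,n_w\})=\frac{(k-1)!}{Z(n,w)\prod_{i=1}^w n_i!}\sum_{(g_1,\dots,g_w)\in S_k[w]}\ \prod_{i=1}^w\theta_{g_i}^{n_i}, \tag{2}
$$

*where*

$$
Z(n,w)=\frac{w!}{(n-1)!}\cdot\frac{(w-1)!\,(n-w-2)!}{(n-2)!}. \tag{3}
$$

**Proof.**

We use one elementary fact about $m$ independent uniform points in $[0,1]$. Their left-to-right order is uniformly distributed. Given that order, the lengths of the $m+1$ intervals they create are uniform on the simplex, and hence exchangeable. Indeed, for each order the map from the points to the first $m$ lengths is linear with determinant $\pm1$.

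Take independent uniform points $X_1,\dots,X_n$ (*stars*) and $U_1,U_2,\dots$ (*bars*). The first $k-1$ bars cut $[0,1]$ into $k$ cells. With cells as regions and stars as starting points, this is our model given $K=k$.

*Step 1: counting.* List the stars of each cell from left to right. By inserting the stars one at a time, we see that there are $k(k+1)\cdots(k+n-1)$ possible arrangements. They are equally likely, since each comes from $(k-1)!$ orderings of the stars and bars.

Fix any division of the stars into $w$ nonempty ordered lists. These can be assigned to distinct cells in $k(k-1)\cdots(k-w+1)$ ways. So the probability that the occupied cells contain exactly these lists is

$$
a_{n,w}(k)=\frac{k(k-1)\cdots(k-w+1)}{k(k+1)\cdots(k+n-1)}. \tag{4}
$$

The blocks of $\pi$ can be made into ordered lists in $\prod n_i!$ ways, so $P(\pi\mid k)=a_{n,w}(k)\prod n_i!$. By Bayes' Theorem and (1), it remains to show that

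$$
\sum_{k\ge1}a_{n,w}(k)=Z(n,w). \tag{5}
$$

*Step 2: a star becomes a bar.* The point $U_k$ was not used in Step 1, so it can take the place of $X_n$. Thus $a_{n,w}(k)=P(A_k)$, where $A_k$ is the event that $U_1,\dots,U_{k-1}$ divide the points $X_1,\dots,X_{n-1},U_k$ into the lists

$$
(X_1),\ \dots,\ (X_{w-1}),\ (X_w,\,U_k,\,X_{w+1},\dots,X_{n-1}).
$$

Here $U_k$ has a star on either side because $n\ge w+2$. On $A_k$, it is the *first* bar to fall between $X_w$ and $X_{w+1}$. The events $A_k$ are therefore disjoint, and the sum in (5) is the probability of their union.

Call the $n-2$ intervals between neighbouring points of $\{X_1,\dots,X_{n-1}\}$ *gaps*. Almost surely, every gap eventually receives a bar. Some $A_k$ occurs if and only if

(i) $X_w,\dots,X_{n-1}$ are consecutive, in this order, among these $n-1$ stars; and

(ii) the $w-1$ gaps outside $[X_w,X_{n-1}]$ are the first to receive a bar, and the gap $(X_w,X_{w+1})$ is the next.

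Treating the consecutive stars as one object, we see that (i) has probability $w!/(n-1)!$. Given the order of the stars, the gap lengths are exchangeable, so the gaps receive their first bars in a uniformly random order. Given (i), condition (ii) thus has probability $(w-1)!\,(n-w-2)!/(n-2)!$. These are the two factors in (3). ∎

The following corollaries recover the formulas of the report that enter the stopping rules. Both assume the uniform prior and $n\ge w+2$, and both are proved in Appendix A. We write $\Omega$ for the total volume of the observed regions, and abbreviate the record to $(n,w)$ when nothing else matters.

**Corollary 1.1.** *The posterior probability of $K=k$ is $a_{n,w}(k)/Z(n,w)$. Moreover,*

$$
P(K=w\mid(n,w))=\prod_{i=1}^w\frac{n-1-i}{n-1+i}, \tag{6}
$$

$$
E(1/K\mid(n,w))=\frac{n-w-1}{w(n-1)}. \tag{7}
$$

**Corollary 1.2.** *The region of a minimum found $n_i$ times has posterior mean volume*

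$$
\frac{(n_i+1)(n-w-1)}{n(n-1)}. \tag{8}
$$

*The next search finds a new minimum with posterior probability*

$$
q=1-E(\Omega\mid(n,w))=\frac{w(w+1)}{n(n-1)}. \tag{9}
$$

Formula (8) agrees with equation (42) of the report. The factor $n+w$ in its equation (14) should read $n-w-1$.

## 3. Stopping rules.

Suppose that sampling ends after $n$ searches, with $W$ distinct minima found. For constants $c_j>0$, the four losses of the report are

$$
\begin{aligned}
L_1&=n+c_1\mathbf 1\{K>W\}, &\qquad L_2&=n+c_2(K-W),\\
L_3&=n+c_3(K-W)/K, & L_4&=n+c_4(1-\Omega).
\end{aligned}
$$

By the corollaries, their posterior means depend only on $(n,w)$.

We compare the losses themselves before taking expectations. One more search always costs 1. If it repeats a known minimum, nothing else changes. If it finds a new one, it saves $c_jD_j$, where

$$
D_1=\mathbf 1\{K=w+1\},\qquad D_2=1,\qquad D_3=1/K,
$$

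and $D_4$ is the volume of the new region. The expected saving is therefore $c_jG_j$, with

$$
G_j=q\cdot E(D_j\mid \pi,\ \text{search } n+1 \text{ finds a new minimum}). \tag{10}
$$

**Theorem 2.**

*Under the uniform prior, for $w\ge1$, $n\ge w+2$ and $j=1,\dots,4$,*

$$
E\big(E(L_j\mid(n+1,W))\mid(n,w)\big)=E(L_j\mid(n,w))+1-c_jG_j, \tag{11}
$$

*where $G_2=1-E(\Omega\mid(n,w))$ and*

$$
G_1\le\frac1{e(n+w+1)},\qquad G_3\le\frac1{4n},\qquad G_4\le\frac8{27(n+1)}. \tag{12}
$$

*In particular, for $j=1,3,4$ the submartingale inequality*

$$
E\big(E(L_j\mid(n+1,W))\mid(n,w)\big)\ge E(L_j\mid(n,w)) \tag{13}
$$

*holds if also $n>n_j^*$, where*

$$
n_1^*=c_1+1-\sqrt{4c_1+1},\qquad n_3^*=c_3/4,\qquad n_4^*=c_4/3.
$$

The proof is in Appendix B. The last assertion, together with the case $j=2$ of (11), is Theorem 2 of the report. When $j=2$ and $n=w+2$, both sides of (11) are infinite, since $a_{n,w}(k)\sim k^{-2}$. The expected change in loss is still $1-c_2q$.

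For large $c_1$ and $c_4$, the bounds (12) give shorter horizons than the original ones. With the value $c_j=1000$ used in the report's experiments, the original theorem guarantees (13) for $L_1$ from $n=938$ onwards, and (12) does so from $n=366$. For $L_4$ the corresponding values are $334$ and $296$.

## 4. Concluding remarks.

First, the proof of Theorem 1 replaces both analytic evaluations of the earlier proof, the Dirichlet integral and Gauss's sum, by counting orders in one random picture. The formula for $P(\pi\mid k)$ in Step 1 is standard (cf. [Miller & Harrison 2018, Theorem 3.1]). The simplification lies in Step 2, which needs no integral representation, recurrence or convergence estimate. It also accounts for each factor of the normalizing constant, and for the hypothesis $n\ge w+2$.

Secondly, the proof of Theorem 2 never subtracts one posterior loss from another. Each $G_j$ is a product, and the three inequalities come down to the maxima of $re^{-r}$, $y(1-y)$ and $2y^2(1-y)$. This includes the case $L_1$, for which the report cites other work.

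Finally, the constants in (12) cannot be lowered. Let $n\to\infty$ in the exact expressions (17)–(19) of Appendix B. Then $nG_1\to1/e$ if $w\sim\sqrt n$, $nG_3\to1/4$ if $w\sim n/2$, and $nG_4\to8/27$ if $w\sim2n/3$.

## APPENDIX A

**Proof of the Corollaries of Theorem 1.**

We have shown that a record has mass $Z(n,w)\prod n_i!$, of which $a_{n,w}(k)\prod n_i!$ lies on $\{K=k\}$. This gives the posterior law of $K$, and $k=w$ gives (6).

From (3),

$$
\frac{Z(n+1,w)}{Z(n,w)}=\frac{n-w-1}{n(n-1)},\qquad \frac{Z(n+1,w+1)}{Z(n,w)}=\frac{w(w+1)}{n(n-1)}. \tag{14}
$$

The posterior probability of an outcome of search $n+1$ is the mass of the extended record divided by that of the present one. For a repeat of the $i$-th observed minimum, this is $n_i+1$ times the first ratio in (14). For a new minimum, it is the second ratio. The probability of landing in a region equals its mean volume, so (8) and (9) follow.

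For (7) we shift the index of summation, a device familiar from Stein's method [Goldstein & Reinert 2013]. By (4), for $k\ge w$,

$$
\Big(1-\frac w{k+1}\Big)a_{n,w}(k+1)=\Big(1-\frac n{k+n}\Big)a_{n,w}(k). \tag{15}
$$

Sum over $k\ge w$ and divide by $Z(n,w)$. Since $1-w/k$ vanishes at $k=w$, and $a_{n,w}(k)/(k+n)=a_{n+1,w}(k)$, we obtain

$$
E\Big(\frac wK\,\Big|\,(n,w)\Big)=E\Big(\frac n{K+n}\,\Big|\,(n,w)\Big)=n\,\frac{Z(n+1,w)}{Z(n,w)}=\frac{n-w-1}{n-1}. \tag{16}
$$

This is (7). ∎

## APPENDIX B

**Proof of Theorem 2.**

The present posterior is a probability measure, and conditioning it on the next outcome gives the next posterior. The losses are nonnegative, so the left side of (11) is the present expectation of the loss after $n+1$ searches. The change in loss is bounded and has mean $1-c_jG_j$. This proves (11). Clearly $G_2=q$.

After a new minimum is found, the state is $(n+1,w+1)$, and that minimum has been seen once. The corollaries apply to this state and give the conditional means in (10).

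Put $r=w(w+1)/(n+w)$. By (6) and (9),

$$
G_1=q\prod_{i=1}^{w+1}\frac{n-i}{n+i}=\frac r{n+w+1}\prod_{i=1}^w\Big(1-\frac{2i}{n-1+i}\Big). \tag{17}
$$

The $i$-th factor of the last product lies between $0$ and $\exp(-2i/(n+w))$, so the product is at most $e^{-r}$. As $re^{-r}\le1/e$, the bound on $G_1$ follows.

Put $y=(w+1)/n\in(0,1)$. Since $w/(n-1)\le y$, we have $q\le y^2$. By (7) and (8) respectively,

$$
G_3=q\,\frac{1-y}{ny}\le\frac{y(1-y)}n\le\frac1{4n}, \tag{18}
$$

$$
G_4=q\,\frac{2(1-y)}{n+1}\le\frac{2y^2(1-y)}{n+1}\le\frac8{27(n+1)}. \tag{19}
$$

It remains to check that $c_jG_j\le1$ when $n>n_j^*$. For $j=3$ this is immediate, and for $j=4$ it follows from $8/27<1/3$. For $j=1$, squaring shows that $\sqrt{4c_1+1}\le c_1/2+3$. So $n>n_1^*$ implies $c_1<2(n+2)<e(n+w+1)$. ∎
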